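# Information Trapping by Slower Traffic in Wireless Vehicular Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wireless platoons are commonly designed by requiring each vehicle-to-vehicle (V2V) link to meet a delay target with high probability. In this paper, it is shown that the statistics of a link do not determine whether an arbitrarily long platoon can be made string stable. The followers are assumed to learn of the leader's maneuvers only through finite-range fading links with first-come first-served (FCFS) queues, amid Poisson interferers that drive at a constant speed in each lane. First, it is proved that rare clusters of interferers trap the relayed information. If a lane is slower than the platoon by $w$, information travels down the platoon at an asymptotic speed of at most $w$, for every bandwidth, power, and positive interferer density. For sufficiently fast links, the smallest such $w$ is the exact speed, provided that it is positive and below one spacing per slot. Then, a sharp condition is derived for links evaluated at the nominal vehicle positions. No controller is string stable if some lane speed lies between the kinematic wave speed and the platoon speed. Otherwise, string stability is achievable with sufficiently fast links, unquantized packets, and a headway above one slot. Two roads with identical link statistics can fall on opposite sides of this condition. Next, for followers that cruise until they are alerted, braking to the speed of a slower lane is shown to cause a collision almost surely, at any spacing. Finally, string stability is recovered on fast links by discarding stale packets when the interferers share one speed, or by power control with unbounded peak power. All results are asymptotic in the platoon length.

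## I. Introduction

Platooning raises road capacity by letting vehicles follow each other closely. To do so safely, a platoon must be *string stable*: a maneuver of the leader must not produce errors that grow with the number of followers. When the followers rely on V2V links, this is a joint property of the controllers and the network.

Zeng, Semiari, Saad, and Bennis [1] proposed a framework for this joint problem. They derived delay thresholds for the control system and modeled each link as an FCFS queue served by a fading channel amid Poisson interferers. They then measured the network by its *reliability*, the probability that a link meets the thresholds. This leaves a basic question open: is a sufficiently reliable link enough to stabilize a long platoon?

Two lines of earlier work bear on this question. The first is control oriented. String stability [2] has been studied under random losses and delays [3]–[5], and impossibility results are known for limited communication ranges [6], [7]. These works do not model interferers that move along the platoon.

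The second line concerns the speed of information in a network. This speed is known for cascades of independent erasure links [8] and for a single packet amid static Poisson interferers [9]. In a static Poisson network it can vanish [10], and power control restores it [11]. On sparse highways it can reduce to the speed of the vehicles that carry the packets across connectivity gaps [12]. The closest work is that of Ramesan and Baccelli [13], who show that the motion of Poisson interferers benefits a *single* wireless queue. To our knowledge, the speed of information through a *chain* of such queues has not been determined.

We determine this speed for fast links and use it to answer the question above. Our contributions are as follows.

- We prove that a slower lane traps information. The asymptotic speed at which news of a maneuver moves down the platoon is at most the speed at which that lane falls behind (Theorem 1). For fast links, and under a mild condition on the lane speeds, the two speeds are equal (Theorem 2).
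- We characterize the roads on which fast FCFS links and some controller can achieve string stability (Theorem 3). Given the spacing policy, the condition involves only the lane speeds. No statistic of a single link can capture it (Corollary 1).
- We show that trapping causes collisions among followers that cruise until they are alerted, even when the channels depend on the true vehicle positions (Theorem 4).
- We give two remedies: discarding stale packets when the interferers share one speed (Theorem 5), and power control with unbounded peak power for arbitrary lane speeds (Proposition 1).

The use of rare traps and of a potential function comes from the theory of random walks in random environments [14]. The benefit of fresh packets is familiar from the literature on age of information [15]. The new mechanism here is that FCFS backlog squares the exponent of the cost of crossing a trap, so trapping occurs at every link quality.

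Our results concern platoons of unbounded length in which V2V is the only source of information about other vehicles. Section II gives the model. Section III reduces string stability to a latency requirement, and Section IV contains the main results. Section V presents the remedies, Section VI discusses design implications, and Section VII concludes.

## II. System Model

### A. Highway Traffic Model

Time is measured in slots, and slot $k$ is the interval $[k,k+1)$. The platoon consists of a leader $0$ and followers $1,2,\dots$ at positions $x_i(t)$. The nominal trajectory of vehicle $i$ is $\hat v t-id$, where $\hat v$ is the target speed and $d$ is the target spacing. All vehicles start with their nominal positions and speeds.

There are $J\ge1$ interfering lanes. Lane $j$ has lateral distance $l_j>0$ from the platoon and speed $u_j\in\mathbb R$. Its transmitters are located at $u_jt-\phi$, $\phi\in\Phi_j$, where the $\Phi_j$ are independent Poisson point processes with densities $\lambda_j>0$. We write $\Phi=(\Phi_j)_j$ and $w_j=\hat v-u_j$, so that $w_j>0$ for a slower lane. In the frame of lane $j$, the nominal coordinate of vehicle $i$ is

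$$Y_j(i,t)=id-w_jt. \tag{1}$$

### B. Channel and Queuing Model

There is a link from $i-1$ to $i$ for every $i\geq1$. There may also be links, in either direction, between vehicles whose indices differ by at most a fixed $r$. As in [1], platoon links do not interfere with each other.

Let $\ell_j(y)=(l_j^2+y^2)^{-\alpha/2}$ with $\alpha>1$. In slot $k$, a link of length $D$ into vehicle $i$ has the signal-to-interference-plus-noise ratio (SINR)

$$\gamma(k)=\frac{g\,D^{-\alpha}}{\sigma^2+\sum_j\sum_{\phi\in\Phi_j}f_\phi\,\ell_j(Y_j(i,k)-\phi)}. \tag{2}$$

Here $g$ is a unit-mean Gamma variable with shape $m\ge1$ (Nakagami fading), and the $f_\phi$ are unit-mean exponentials (Rayleigh fading). Except in Theorem 4, the SINR is evaluated at the nominal positions.

At each integer time $k$, the link generates $A(k)$ packets, where $A(k)$ is Poisson with mean $\nu$. All fading and arrival variables are independent of each other and of $\Phi$, across links and slots. In slot $k$ the link can serve $C(k)=\beta\log_2(1+\gamma(k))$ packets, where $\beta$ is the bandwidth per link divided by the packet size. Service is FCFS, and the backlog obeys

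$$Q(k+1)=\big(Q(k)+A(k)-C(k)\big)^+,\qquad Q(0)=0. \tag{3}$$

A packet completed in slot $k$ is delivered at time $k+1$. Its content is fixed when it is generated and may include anything the sender knows. We do not model quantization.

This is a slotted version of the model in [1], with moving interferers. We omit the processor queue and the interferers on the platoon lane, both of which can only delay packets further.

We say that a property holds *for fast links* if there is a $\nu_0$ such that, for every $\nu\ge\nu_0$, it holds for all sufficiently large $\beta$.

Define $I_j(y)=\sum_{\phi\in\Phi_j}\ell_j(y-\phi)$, the interference from lane $j$ averaged over the fading. We use two of its properties. Since $|(\log\ell_j)'|\le\alpha/(2l_j)$,

$$I_j(y')\ge e^{-\alpha|y-y'|/(2l_j)}I_j(y). \tag{4}$$

Moreover, for every bounded interval $\mathcal J$ and every $z>0$,

$$\mathbb E\exp\Big(z\int_{\mathcal J}I_j\Big)\le\exp\Big(\lambda_j|\mathcal J|\big(e^{z\|\ell_j\|_1}-1\big)\Big). \tag{5}$$

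To obtain (5), apply Campbell's formula $\mathbb E e^{\sum_\phi F(\phi)}=e^{\lambda_j\int(e^F-1)}$ [16] to $F(\phi)=z\int_{\mathcal J}\ell_j(y-\phi)dy$. Then use convexity together with $F\le z\|\ell_j\|_1$ and $\int F=z|\mathcal J|\|\ell_j\|_1$.

For an integer $s\ge0$, set $T_0(s)=s$. For $n\ge1$, let $T_n(s)$ be the first time at which vehicle $n$ receives a packet that some vehicle $i$ generated at or after $T_i(s)$. This is the earliest time at which vehicle $n$ can know what the leader knew at time $s$. We call $T_n=T_n(0)$ the *alert time* of vehicle $n$. Note that $T_n(s)\ge T_n\ge n/r$.

### C. Control Model

Each follower chooses its acceleration and its packet contents as causal functions of its own state and of the packets it has received. These functions may be nonlinear, randomized, and different for each vehicle. They may even depend on the whole realization of the network. There is no onboard ranging.

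With a time headway $h>0$, the spacing error is

$$e_i=x_{i-1}-x_i-d-h(\dot x_i-\hat v). \tag{6}$$

This is the linear branch of the optimal velocity policy in [1]. When all $e_i$ vanish, disturbances move down the platoon at $1/h$ vehicles per slot. Relative to the road, they move at the *kinematic wave speed* $\bar u=\hat v-d/h$.

**Definition 1.** The platoon is *string stabilizable* if there are controllers with the following property. For every integer $s\geq 1$, there is an almost surely (a.s.) finite random variable $\Gamma_s$ such that

$$\sum_{i=1}^n\|e_i\|_2^2\le\Gamma_s\|\ddot x_0\|_2^2$$

for all $n$ and all leader accelerations $\ddot x_0\in L^2$ supported in $[0,s]$.

## III. Stability Analysis of the Control System

We first determine what the control system needs from the network. The two lemmas below are elementary and hold for any queuing discipline.

Consider two runs with the same controllers and the same realization of all random variables. In the first, the leader cruises. In the second, it gains speed $\Delta v>0$ at a constant rate during $[0,s]$. Let $E_n$ be the sum of $\|e_i\|_2^2$ over $i\le n$ and over both runs.

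**Lemma 1.** *For all controllers:*

*(a) if $\liminf T_n/n>h$, then $\liminf E_n/n^2>0$;*

*(b) if $T_n\ge nh-o(\sqrt n)$, then $\liminf E_n/\sqrt n>0$.*

*Proof:* See Appendix A. ∎

For the opposite direction, let $\xi_i=x_i-(\hat vt-id)$, and let every packet relay what its sender knows of $\ddot x_0$. Vehicle $i$ then knows $\ddot x_0$ up to the time $R_i(t)=\max\{s:T_i(s)\le t\}$, taken as $0$ if this set is empty. Fix $\mu>0$, and let $F_i$ be the function with Laplace transform $\hat F_i(p)=(p+\mu)^2p^{-2}(1+hp)^{-i}$. We use the control law

$$\ddot\xi_i=-2\mu\dot\xi_i-\mu^2\xi_i+\int_0^{R_i(t)}F_i(t-t')\,\ddot x_0(t')\,dt'. \tag{7}$$

**Lemma 2.** *Suppose that, for every $s$, a.s. all $T_n(s)$ are finite and $\limsup T_n(s)/n<h$. Then the law (7) satisfies Definition 1.*

*Proof:* See Appendix A. ∎

Information must therefore outrun the kinematic wave. We next determine when it can.

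## IV. End-to-End Latency Analysis of the Wireless Network

### A. Trapping by a Slower Lane

Consider a crowded stretch of length $L$ in a slower lane. Such a stretch occurs with probability $e^{-O(L)}$. Every link that passes it builds a backlog of order $L$, except with probability $e^{-\Omega(L)}$. To get past the stretch, information needs order $L$ exceptional links in succession, which has probability $e^{-\Omega(L^2)}$. Traps are thus much easier to meet than to cross.

**Theorem 1.** *Suppose that some lane has $w_j=w\ge0$. For all $\nu,\beta>0$, the following holds a.s. If $w>0$, there is a constant $c$ such that*

$$T_n\ge\frac{nd-\exp(c\sqrt{\log n})}{w}\quad\text{for all large }n. \tag{8}$$

*If $w=0$, then $T_n/n\to\infty$.*

*Proof:* See Appendix B. ∎

The radio parameters and the interferer density affect only the sublinear term in (8). The leading term is exact for fast links.

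**Theorem 2.** *Suppose that no $w_j$ is zero. Let $w_*$ be the smallest positive $w_j$, with $w_*=\infty$ if there is none, and fix $h_0>1$. For fast links and every $s$, a.s. all $T_n(s)$ are finite and*

$$\limsup_{n\to\infty}\frac{T_n(s)}{n}\le\max\{h_0,\;d/w_*\}.$$

*In particular, if $w_*<d$, then for fast links $T_n(s)/n\to d/w_*$ a.s.*

*Proof:* See Appendix C. ∎

In the last case, the information front drifts along the road with the fastest of the slower lanes. Further improvement of the links does not change its speed.

### B. String Stabilizability

Combining these bounds with Section III gives our main result.

**Theorem 3.**

*(i) Suppose that some lane has $u_j\in[\bar u,\hat v]$. Then the platoon is not string stabilizable for any $\nu$ and $\beta$. For all controllers, a.s. $\liminf E_n/n^2>0$ if $u_j>\bar u$, and $\liminf E_n/\sqrt n>0$ if $u_j=\bar u$.*

*(ii) Suppose that no lane has $u_j\in[\bar u,\hat v]$ and that $h>1$. Then the platoon is string stabilizable for fast links.*

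*Proof:* See Appendix D. ∎

When $u_j\in(\bar u,\hat v]$, the largest of the first $n$ error norms grows at least like $\sqrt n$. Even the weaker requirement of uniformly bounded $\|e_i\|_2$ then fails.

A larger headway does not help. If $d=d_0+h\hat v$ with a standstill distance $d_0\ge0$, then $\bar u=-d_0/h\le0$. Hence any lane with $0\le u_j\le\hat v$ rules out string stability for every $h$.

**Corollary 1.** *Let $J=1$, $h>1$, and $0<w\le d/h$. Compare two roads that differ only in the lane speed, which is $\hat v-w$ on the first and $\hat v+w$ on the second.*

*(a) For every link, the whole process $(A(k),\gamma(k),Q(k))_{k\ge0}$ has the same law on both roads.*

*(b) For every link and fixed $\nu$, $\sup_k\mathbb P(Q(k+1)>0)\to0$ as $\beta\to\infty$.*

*(c) For fast links, the platoon is string stabilizable on the second road but not on the first.*

*Proof:* See Appendix D. ∎

Thus neither the reliability of a link nor any other function of its law determines string stabilizability. Stabilizability can fail even when each link empties its queue in a given slot with probability arbitrarily close to one.

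### C. Collisions

So far, the SINR has been evaluated at the nominal positions. One might hope that shrinking gaps improve the links in time to prevent an accident. We now let the SINR in each slot depend on the *actual* positions at the start of that slot.

Call the followers *reactive* if each follower $i$ stays on its nominal trajectory until its alert time $T_i$. After $T_i$ it may do anything. The delayed optimal velocity law of [1], started at equilibrium, is reactive.

**Theorem 4.** *Let the followers be reactive, and suppose that some lane has $u_j\le\hat v$. Suppose that the leader slows to a final constant speed $v'$ with $v'\le u_j$ and $v'<\hat v$. Then, for all $\nu$, $\beta$, $d$, and $d_{\min}\in(0,d]$, a.s. some gap $x_{i-1}-x_i$ falls below $d_{\min}$.*

*Proof:* See Appendix D. ∎

## V. Network Design for String Stability

Since no controller can remove the obstruction in Theorem 3(i), the network must change. We first replace FCFS by the *discarding* rule. In slot $k$, the link sends one packet generated at time $k$, if there is one. This packet is delivered if $C(k)\ge1$, and all undelivered packets are dropped.

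**Theorem 5.** *Suppose that all interfering lanes have the same $w_j=w\in[0,d)$, and fix $h_0>1$. Under the discarding rule and for fast links, $\limsup T_n(s)/n\le h_0$ a.s. for every $s$. For each $h>1$, the platoon is string stabilizable for fast links.*

*Proof:* See Appendix E. ∎

For $h>1$, this covers every common lane speed in $[\bar u,\hat v]$. On these roads, the queuing discipline alone decides whether fast links can give string stability.

The second remedy keeps FCFS and uses power control, in the spirit of [11].

**Proposition 1.** *Let the link into vehicle $i$ multiply its power in slot $k$ by $1+\sum_jI_j(Y_j(i,k))$, a factor with finite mean. Then, for arbitrary lane speeds and each $h>1$, the platoon is string stabilizable for fast FCFS links.*

*Proof:* See Appendix E. ∎

The peak power must be unbounded here. The proof of Theorem 1 uses only an upper bound on the SINR, so it applies to every power control rule with bounded peak power.

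## VI. Design Implications

The parameters in [1] give $h=1$ s and $d=20$ m at $\hat v=15$ m/s, so that $\bar u=-5$ m/s. The forbidden lane speeds are then $[-5,15]$ m/s. A neighboring lane at $10$ m/s forces an asymptotic latency of at least $4$ s per vehicle, whereas the per-link delay requirement derived in [1] is $13.9$ ms. The same lane at $20$ m/s produces the same link statistics and permits string stability on fast links.

Three limits of these results should be kept in mind. First, deep traps are very rare when the links are lightly loaded, so the asymptotic regime may begin far beyond practical platoon lengths. We make no claim about a platoon of a given size. Second, onboard ranging gives information another path, which our model excludes. Third, we have not analyzed the discarding rule with several different lane speeds.

## VII. Conclusions

We have studied long platoons that rely on FCFS V2V queues amid moving Poisson interferers. Slower traffic limits the speed of relayed information to its own relative speed, regardless of the link quality. This yields a sharp lane-speed condition for string stabilizability on fast links, which the statistics of a single link cannot detect. It also forces collisions among reactive followers. Discarding stale packets removes the obstruction when the interferers share one speed. Extending that remedy to several lane speeds, and estimating the platoon length at which trapping begins, remain open.

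## Appendix

### A. Proofs of Lemmas 1 and 2

Let $G_i$ be the Gamma density with Laplace transform $(1+hp)^{-i}$. It is the density of a sum $S_i$ of $i$ independent exponentials of mean $h$.

*Lemma 1.* Let $\tilde x_i$ and $\tilde e_i$ be the differences of the positions and of the errors between the two runs. Delivery times are the same in both runs. By induction over the slots, vehicle $n$ receives identical packets in both runs before $T_n$. Hence $\tilde x_n=0$ on $[0,T_n]$.

By (6), $h\dot{\tilde x}_i+\tilde x_i=\tilde x_{i-1}-\tilde e_i$ with $\tilde x_i(0)=0$. Therefore

$$\tilde x_n=G_n*\tilde x_0-\sum_{i=1}^nG_{n-i+1}*\tilde e_i.$$

The Young and Cauchy–Schwarz inequalities give

$$\|G_n*\tilde x_0\|_{L^2[0,T_n]}\le\sum_{i=1}^n\|\tilde e_i\|_2\le\sqrt{2nE_n}. \tag{9}$$

Also, $(G_n*\tilde x_0)(t)\ge\Delta v\,\mathbb E(t-s-S_n)^+$.

In case (a), Jensen's inequality bounds this below by $\Delta v\,(t-s-nh)^+$. The left side of (9) is then at least of order $n^{3/2}$, which proves (a).

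In case (b), the interval $[nh-2h\sqrt n,\,nh-h\sqrt n]$ lies in $[0,T_n]$ for large $n$. On this interval,

$$\mathbb E(t-s-S_n)^+\ge(h\sqrt n-s)\,\mathbb P(S_n\le nh-3h\sqrt n).$$

The probability has a positive limit by the central limit theorem. The left side of (9) is then at least of order $n^{3/4}$, which proves (b). ∎

*Lemma 2.* The trajectories $\xi_i^*=G_i*\xi_0$ have zero spacing errors and satisfy (7) with $R_i(t)$ replaced by $t$. Thus $\zeta_i=\xi_i-\xi_i^*$ has zero initial conditions and satisfies

$$\ddot\zeta_i+2\mu\dot\zeta_i+\mu^2\zeta_i=-\rho_i,\qquad\rho_i(t)=\int_{R_i(t)}^tF_i(t-t')\ddot x_0(t')\,dt'.$$

The function $\rho_i$ vanishes for $t\ge T_i(s)$. Moreover, $F_i\ge0$, since it is a positive combination of $G_i$ and its first two integrals. Hence, for every $p>0$,

$$\|\rho_i\|_2\le\|\ddot x_0\|_2\int_0^{T_i(s)}F_i\le\|\ddot x_0\|_2\,e^{pT_i(s)}\frac{(p+\mu)^2}{p^2(1+hp)^i}.$$

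Choose $h'<h$ such that $T_i(s)\le ih'$ for large $i$, and then $p>0$ such that $e^{ph'}<1+hp$. The bound then decays geometrically in $i$.

Both $\|\zeta_i\|_2$ and $\|\dot\zeta_i\|_2$ are at most a constant times $\|\rho_i\|_2$. Since $e_i=\zeta_{i-1}-\zeta_i-h\dot\zeta_i$ with $\zeta_0=0$, the lemma follows. ∎

### B. Proof of Theorem 1

We use only that every link has length at least some $d_{\min}>0$, and that each receiver is at its nominal position until it is alerted. Write $Y(i,t)=id-wt$.

*Step 1: Crowded cells.* Call a cell $[z,z+1)$, $z\in\mathbb Z$, *crowded* if it contains at least $N$ points of $\Phi_j$. This has some probability $\pi_N>0$. If $Y(i,k)$ lies in a crowded cell, then each link into $i$ satisfies

$$C(k)\le\bar C(k):=\beta\log_2\Big(1+\frac{g\,d_{\min}^{-\alpha}}{\ell_j(1)\,\Sigma_N}\Big),$$

where $\Sigma_N$ is the sum of the fading gains of the $N$ leftmost points in the cell.

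Given $\Phi$, the variables $\bar C(k)$ are i.i.d. over links and slots, and independent of the arrivals. The moment $\mathbb Ee^{\bar C}$ is finite for $N>\beta/\ln2$, and it decreases to $1$ as $N\to\infty$.

*Step 2: Open links.* Let $w>0$, and fix $N$ such that $\mathbb Ee^{\bar C}\le e^{\nu/10}$. Let $L$ be a large integer and put $\tau=L/w$. Suppose that all cells of a zone $[y_0,y_0+3L)$ are crowded, where $y_0\ge3Lrd/w$.

Vehicle $i$ is in the zone for $t\in(t_i^0,t_i^0+3\tau]$, where $t_i^0=(id-y_0-3L)/w$. If $t_i^0\ge0$, call a link into $i$ *open* when

$$\sum_{t_i^0<k<t_i^0+\tau}A(k)\le\sum_{t_i^0<k\le t_i^0+3\tau}\bar C(k).$$

By the FCFS rule, the link must be open if vehicle $i$ is alerted by time $t_i^0+3\tau$ through a packet generated on it at or after $t_i^0+\tau$.

For $\tau\ge10$, the Chernoff bound gives

$$\mathbb P(\text{open}\mid\Phi)\le\exp\Big(\frac{\nu}{10}(3\tau+1)-\nu(1-e^{-1})(\tau-1)\Big)\le e^{-\nu\tau/4}.$$

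Call a vehicle open if one of its at most $2r$ incoming links is open. Given $\Phi$, different vehicles are open independently.

*Step 3: Crossing the zone.* Put $\hat Y_i=id-wT_i$, and suppose that $\hat Y_n\ge y_0+2L$. Tracing the alerting packets backward gives a chain $0=i_0,i_1,\dots$ that ends at $n$. Its alert times increase, and its steps have size at most $r$. Stop the chain at its first index that is at least $n$. All indices are then below $n+r$, and the last one has $\hat Y\ge\hat Y_n$.

Let $b$ be the first position in the chain with $\hat Y_{i_b}>y_0+2L-rd$. Let $a$ be the last position before $b$ with $\hat Y_{i_a}<y_0$. For $a<q\le b$ and $i=i_q$, three facts hold.

1. Since $\hat Y_i\ge y_0$, we have $T_i\le t_i^0+3\tau$.
2. The alerting packet was generated at a time $t$ with $Y(i,t)\le\hat Y_{i_{q-1}}+rd\le y_0+2L$. Hence $t\ge t_i^0+\tau$.
3. We have $i\geq y_0/d$, so $id\ge y_0+wT_i\ge y_0+wy_0/(rd)\ge y_0+3L$. Hence $t_i^0\ge0$.

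All these vehicles are therefore open.

Since alert times increase along the chain, $i_b-i_a>2L/d-r$. The chain thus visits each of the $M_L=\lfloor2L/(rd)\rfloor-1$ consecutive groups of $r$ indices that follow $i_a$, and each group contains an open vehicle. A union bound over $i_a$ shows that, for any $n_L$,

$$\mathbb P\big(\hat Y_n\ge y_0+2L\text{ for some }n\le n_L\mid\Phi\big)\le(n_L+r)\big(2r^2e^{-\nu L/(4w)}\big)^{M_L}.$$

For some $c_1>0$ and all large $L$, the right side is at most $(n_L+r)e^{-2c_1L^2}$. With $n_L=\lceil e^{c_1L^2}\rceil$, it is summable in $L$.

*Step 4: Finding a zone.* Starting at $\lceil3Lrd/w\rceil$, inspect $\lceil L\pi_N^{-3L}\rceil$ consecutive blocks of $3L$ cells. With probability at least $1-e^{-L}$, one block is entirely crowded. The first such block is a zone with $y_0+2L\le e^{c_2L}$, for a constant $c_2$.

By the Borel–Cantelli lemma, a.s. for all large $L$ we have $\hat Y_n\le e^{c_2L}$ for all $n\le n_L$. Taking $L=\lceil\sqrt{(\log n)/c_1}\rceil$ proves (8).

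*Step 5: The case $w=0$.* Fix an integer $R\ge1$, and choose $N$ such that $\mathbb Ee^{\bar C}\le e^{\nu/(10R)}$. Except with probability exponentially small in $n$, the range $[n/2,n)$ contains $r$ consecutive indices $i$ whose coordinates $id$ all lie in crowded cells.

The chain to $n$ visits this group. For large $n$, it does so through a packet generated no earlier than $n'=\lfloor n/(3r)\rfloor$. If $T_n\le Rn'$, then one of at most $2r^2$ links satisfies

$$\sum_{k<n'}A(k)\le\sum_{k<Rn'}\bar C(k).$$

By the Chernoff bound, this has conditional probability at most $2r^2e^{-\nu n'/2}$. Hence $\liminf T_n/n\ge R/(3r)$ a.s., and $R$ is arbitrary. ∎

### C. Proof of Theorem 2

We use only the links from $i-1$ to $i$, which we index by $i$. The idea is to follow a deliberately slow relay path, which passes each cluster of a noncritical lane only once.

*Step 1: Constants.* There are two cases.

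- If $w_*\ge d$, no lane is called critical. Put $H^*=h_0$ and choose $H\in(1,H^*)$.
- If $w_*<d$, the lanes with $w_j=w_*$ are *critical*. Let $\lambda_*$ be their total density and put $c_*=1/(10\lambda_*)$. Put $H^*=d/w_*$, and choose $H\in[1,H^*)$ such that $w_jH>d$ whenever $w_j>w_*$.

In both cases, every noncritical lane has $w_j<0$ or $w_jH>d$. Choose $\varepsilon\in(0,1/4)$ such that $(H+\varepsilon)/(1-\varepsilon)\le H^*$. In the second case, also require $7\varepsilon w_*\le c_*$.

Apply (5) with $z=1$, take a union bound over intervals with integer endpoints, and use the Borel–Cantelli lemma. This gives a constant $C_0$ such that, a.s. for all large $n$,

$$\int_{\mathcal J}I_j\le C_0(|\mathcal J|+\log n)\quad\text{for all }j\text{ and all intervals }\mathcal J\subset[-n^2,n^2]. \tag{10}$$

Slot $k$ of link $i$ is *jammed by lane $j$* if $I_j(Y_j(i,k))>K$. The constant $K$ is chosen large in Steps 4–6, depending only on the quantities fixed so far.

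*Step 2: The relay path.* Put $t_0=s$ and $H_i=\lfloor iH\rfloor-\lfloor(i-1)H\rfloor\ge1$. Given $t_{i-1}$, define:

- $k_i'$, the first slot $k\ge t_{i-1}$ with $A_i(k)\ge1$;
- $k_i$, the first slot $k\ge k_i'$ with $Q_i(k+1)=0$;
- $t_i=k_i+H_i$.

By induction, $T_i(s)\le t_i$.

*Step 3: Delays due to fading and arrivals.* For a constant $B$, let

$$Z_i(k)=\frac{A_i(k)}{B}+\mathbf 1\{A_i(k)=0\}+\mathbf 1\{\text{slot }k\text{ is not jammed and }C_i(k)<B\}.$$

Given $\Phi$, these variables are independent. With $\theta=2^{B/\beta}-1$, Markov's inequality bounds the conditional mean of the last indicator by

$$p_B=\mathbb P(g<\sqrt\theta)+\sqrt\theta\,d^\alpha(\sigma^2+JK). \tag{11}$$

Choose $\kappa$ such that $2e^{-\kappa/3+4/\varepsilon}\le1/2$. Take any $\nu\ge\kappa+2$, then $B$ large, and then $\beta$ large, so that

$$\mathbb E[e^{\kappa Z_i(k)}\mid\Phi]\le\big(e^{\nu(e^{\kappa/B}-1)}+e^{\kappa-\nu}\big)(1+e^\kappa p_B)\le2.$$

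This is the only requirement on $\nu$ and $\beta$.

Let $V_i$ be the supremum of the lengths of the intervals of slots that contain $t_{i-1}$ and on which $Z_i$ has average at least $1/3$. Put $V_i=0$ if there is no such interval or if $t_{i-1}=\infty$.

Condition on $\Phi$ and on links $1,\dots,i-1$, which determine $t_{i-1}$. The probability that there is such an interval of length $q$ is at most $q(2e^{-\kappa/3})^q$. The conditional mean of $e^{4V_i/\varepsilon}$ is therefore at most $1+\sum_qq2^{-q}=3$.

By the Chernoff bound, the following inequality fails with probability at most $n^{-4}$ for each pair $a<b$. Hence, a.s. for all large $n$,

$$\sum_{a<i\le b}V_i\le\varepsilon(b-a+\log n)\quad\text{for all }0\le a<b\le n. \tag{12}$$

From now on, $n$ is large, (10) and (12) hold, and $i\le n$.

*Step 4: Busy periods.* There are no arrivals in $[t_{i-1},k_i')$, so $k_i'-t_{i-1}\le V_i$. Suppose that $k_i'\le k<k_i$, and let $k_i^0\le k_i'$ be the first slot of the current busy period. On the $q=k-k_i^0+1$ slots of $[k_i^0,k]$, the arrivals exceed the total capacity. Consequently, $\sum Z_i$ plus the number of jammed slots exceeds $q$ there. At least one of the following alternatives holds.

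*(A) The sum of $Z_i$ over $[k_i^0,k]$ is at least $q/2$.* Since $Z_i\ge1$ on $[t_{i-1},k_i')$, the union of these two intervals has average at least $1/3$. Hence $k+1-t_{i-1}\le V_i$.

*(B) Some lane $j$ jams at least $q/(2J)$ of these slots.* Let $\mathcal J=\{Y_j(i,t):k_i^0\le t\le k+1\}$, which has length $|w_j|q$. By (4),

$$\int_{\mathcal J}I_j\ge K'|\mathcal J|,\qquad K'=\frac{K}{2J}\min_{j'}e^{-\alpha|w_{j'}|/(2l_{j'})}. \tag{13}$$

If $\mathcal J\subset[-n^2,n^2]$, then (10) and (13) give $q\le\varepsilon\log n$, provided that $K$ is large.

We now show by induction on $i$ that

$$t_i-t_{i-1}\le3\varepsilon\log n. \tag{14}$$

By the induction hypothesis, the times involved are $O(n\log n)$, so the intervals $\mathcal J$ lie in $[-n^2,n^2]$. By (12), $V_i\le\varepsilon(1+\log n)$. Neither alternative is then possible for $k=k_i'+\lfloor\varepsilon(1+\log n)\rfloor$, so $k_i\le k$. Hence $t_i-t_{i-1}\le2\varepsilon(1+\log n)+H+1$, which gives (14). In particular, all $t_i$ are finite.

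If $k_i=k_i'$, or if (A) holds for $k=k_i-1$, put $W_i=0$. Otherwise (B) holds for $k=k_i-1$. We then *charge* hop $i$ to one lane $j$ as in (B), denote its interval by $\mathcal J_i$, and put $W_i=k_i-k_i'$. In all cases,

$$t_i-t_{i-1}\le H_i+V_i+W_i. \tag{15}$$

*Step 5: Noncritical lanes.* Fix a noncritical lane $j$, and consider the hops $i\in(a,b]$ charged to it. The interval $\mathcal W_i=\{Y_j(i,t):k_i'\le t<k_i\}$ lies in $\mathcal J_i$ and has length $|w_j|W_i$.

Suppose that $\mathcal W_i$ and $\mathcal W_{i'}$, with $i<i'$, share a point, reached at times $t<t'$. Then

$$(i'-i)d=w_j(t'-t),\qquad t'-t\ge(i'-i)H-1.$$

This is impossible if $w_j<0$. If $w_jH>d$, it forces $i'-i\le w_j/(w_jH-d)$. Each point therefore lies in at most $N_0$ of the $\mathcal W_i$, where $N_0$ does not depend on $K$.

Let $U$ be the union of the $\mathcal J_i$. A minimal subcover of $U$ covers each point at most twice, so (13) gives $|U|\le(2/K')\int_UI_j$. Moreover, $U$ lies in an interval of length at most

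$$(b-a)d+|w_j|(t_b-t_a+\varepsilon\log n).$$

Using (10) and $b-a\le t_b-t_a$, we obtain for large $K$

$$\sum_{i}W_i\le\frac{N_0|U|}{|w_j|}\le\frac{\varepsilon}{J}(t_b-t_a+\log n).$$

Now sum (15), and use (12) and this bound. Whenever no hop in $(a,b]$ is charged to a critical lane,

$$t_b-t_a\le(b-a)H^*+3\varepsilon\log n. \tag{16}$$

If there is no critical lane, taking $a=0$ and $b=n$ completes the proof.

*Step 6: Critical lanes.* Put $\Delta=c_*\log n$. An interval of length $5\Delta$ contains no point of a critical lane with probability $n^{-1/2}$. By the Borel–Cantelli lemma, a.s. for large $n$ there is such an empty interval $[z,z+5\Delta]\subset[-n^{3/4},-n^{1/2}]$.

Let $j$ be critical and let $y\in[z+\Delta,z+4\Delta]$. For $|y'-y|\le\Delta$ and $\phi\in\Phi_j$, we have $|y'-\phi|\le2|y-\phi|$. Hence, by (10) and for large $K$,

$$I_j(y)\le\frac{2^\alpha}{2\Delta}\int_{y-\Delta}^{y+\Delta}I_j\le2^\alpha C_0\Big(1+\frac1{2c_*}\Big)\le K. \tag{17}$$

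Put $y_i=id-w_*t_i$. If $y_{i-1}\in[z+2\Delta,z+3\Delta]$, then hop $i$ is not charged to a critical lane. Indeed, by (B) and (14), the slots of such a charged busy period would lie within $3\varepsilon\log n$ of $t_{i-1}$. Their coordinates would lie within $d+3\varepsilon w_*\log n\le\Delta$ of $y_{i-1}$. By (17), no critical lane jams these slots.

We have $y_0>z+3\Delta$. Suppose that $b\le n$ is the first index with $y_b<z+2\Delta$, and let $a-1$ be the last earlier index with $y_{a-1}>z+3\Delta$. By (14),

$$y_a\ge z+3\Delta-3\varepsilon w_*\log n,$$

so $a<b$. No hop in $(a,b]$ is charged to a critical lane, and $w_*H^*=d$. Thus (16) gives

$$y_b\ge z+3\Delta-6\varepsilon w_*\log n>z+2\Delta,$$

a contradiction.

Therefore $y_n\ge-n^{3/4}$, which means that $T_n(s)\le(nd+n^{3/4})/w_*$. The matching lower bound is Theorem 1. ∎

### D. Proofs of Theorem 3, Corollary 1, and Theorem 4

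*Theorem 3.* The condition $u_j\in[\bar u,\hat v]$ is equivalent to $0\le w_j\le d/h$.

If $0\le w_j<d/h$, Theorem 1 gives $\liminf T_n/n>h$, and Lemma 1(a) applies. If $w_j=d/h$, then (8) gives $T_n\ge nh-o(\sqrt n)$, and Lemma 1(b) applies. In both cases $E_n\to\infty$, which contradicts Definition 1.

In case (ii), no $w_j$ is zero and $d/w_*<h$. Apply Theorem 2 with $h_0\in(1,h)$, and then Lemma 2. ∎

*Corollary 1.* For a link into vehicle $i$, the reflection $\phi\mapsto2id-\phi$ preserves the law of $\Phi_1$. Since $\ell_1$ is even, it replaces $w$ by $-w$ in (2). This proves (a).

For (b), extend $(A(k),\gamma(k))$ to a stationary sequence indexed by $\mathbb Z$. The event $Q(k+1)>0$ implies

$$\beta<\sup_{q\ge0}\frac{\sum_{k'=k-q}^kA(k')}{\sum_{k'=k-q}^k\log_2(1+\gamma(k'))}.$$

Since $\gamma>0$ a.s., Birkhoff's ergodic theorem shows that the ratio has a finite limit. The supremum is therefore a.s. finite, and its law depends on neither $k$ nor $\beta$. This proves (b).

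Part (c) follows from Theorem 3. ∎

*Theorem 4.* Consider the event that no gap ever falls below $d_{\min}$. On this event every link has length at least $d_{\min}$, and every receiver is at its nominal position until it is alerted. These are the only properties used in Appendix B, whose exceptional events involve only $\Phi$, $A$, and $\bar C$. The conclusion of Theorem 1 thus holds a.s. on this event.

The leader satisfies $x_0(t)\le v't+c'$ for some constant $c'$. For every finite $t\le T_n$,

$$nd_{\min}\le x_0(t)-x_n(t)\le nd-(\hat v-v')t+c'.$$

Hence $\limsup T_n/n\le(d-d_{\min})/(\hat v-v')$.

If $w_j=0$, this contradicts $T_n/n\to\infty$. If $w_j>0$, then $\hat v-v'\ge w_j$, so the bound is below $d/w_j$ and contradicts (8). The event therefore has probability zero. ∎

### E. Proofs of Theorem 5 and Proposition 1

*Theorem 5.* Use only the links from $i-1$ to $i$. For $k\ge s$, let $n_k$ be the last vehicle that the leader's time-$s$ information has reached by time $k$. Put $y_k=(n_k+1)d-wk$ and $d'=d-w>0$.

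Given $\Phi$, the sequence $y_k$ is a Markov chain. From $y$, it moves to $y+d'$ with the success probability $p(y)$, and to $y-w$ otherwise. Let $D_k=k-s-n_k$ be the number of failures.

Put $I=\sum_jI_j$ and $\theta=2^{1/\beta}-1$. Since $\mathbb P(g\ge x)\ge e^{-mx}$ for $m\geq1$, Jensen's inequality gives

$$p(y)\ge(1-e^{-\nu})\exp\big(-m\theta d^\alpha(\sigma^2+I(y))\big).$$

For any $\varepsilon>0$, fast links therefore satisfy $p(y)\ge e^{-\chi(y)}$, where $\chi=\varepsilon(1+I)$. By (4), there is a constant $c_0>0$, independent of $\varepsilon$, such that $\int_y^{y+d'/2}\chi\ge c_0\chi(y)$.

Choose $\eta>0$ such that $1-2\eta d\ge1/h_0$. Define

$$R=\max\Big\{1,\frac{1/\eta+we^w}{(d'/2)e^{-d'}}\Big\},\qquad\Lambda=\frac R{c_0},\qquad\psi(y)=\eta\sup_{x\ge0}\exp\int_{y-x}^y(\Lambda\chi-1).$$

By (5), we can choose $\varepsilon$ so small that $\mathbb E\exp(4\Lambda\int_{y-q}^y\chi)\le e^q$ for all integers $q\geq1$. Splitting the supremum over unit intervals gives

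$$\mathbb E\psi^4\le\eta^4\sum_{q\ge1}e^{-4(q-1)+q}<3\eta^4.$$

Thus $\psi$ is a stationary ergodic process with $\mathbb E\psi\le2\eta$.

By its definition, $\psi\ge\eta$, and $\psi(y')\ge\psi(y)\exp\int_y^{y'}(\Lambda\chi-1)$ for $y'\ge y$. Consequently,

$$\int_y^{y+d'}\psi\ge\frac{d'}2e^{-d'}e^{R\chi(y)}\psi(y),\qquad1+\int_{y-w}^y\psi\le\Big(\frac1\eta+we^w\Big)\psi(y).$$

Since $e^{R\chi}\ge R(e^\chi-1)\ge R(1-p)/p$, it follows that

$$p(y)\int_y^{y+d'}\psi\;\ge\;(1-p(y))\Big(1+\int_{y-w}^y\psi\Big).$$

Therefore $\int_{y_s}^{y_k}\psi-D_k$ is a submartingale given $\Phi$.

We have $\psi(y)\le e\,\psi(\lceil y\rceil)$ and $\mathbb E\psi^4<\infty$. By the Borel–Cantelli lemma, $\psi(y)=O((1+|y|)^{1/4})$ a.s. Since $|y_k|=O(k)$, the increments of the submartingale are $O(k^{1/4})$. Its martingale part is then $o(k)$ by the martingale strong law. The ergodic theorem now gives

$$D_k\le\int_{y_s}^{y_s+kd}\psi+o(k)\le(2\eta d+o(1))k.$$

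Hence $\liminf n_k/k\ge1/h_0$, which is the latency claim. In particular, all $T_n(s)$ are finite. String stabilizability follows from Lemma 2 with $h_0\in(1,h)$. ∎

*Proposition 1.* The power factor has mean $1+\sum_j\lambda_j\|\ell_j\|_1$. Repeat Appendix C with $1<H<H^*=h_0<h$, and declare no slot jammed. Because of the power factor, (11) holds in every slot with $JK$ replaced by $1$.

Alternative (B) never occurs, so all $W_i$ vanish and no condition on the lane speeds is needed. Then (12) and (15) give $\limsup T_n(s)/n\le H+\varepsilon<h$, and Lemma 2 applies. ∎
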